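# Limits of oscillation-induced firing rate shifts in tuned circuits without NMDA synapses on interneurons

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A zero-mean oscillatory input can raise the mean firing rate of a neural circuit through the non-linearity of the NMDA current. Using time averaging, Novikov and Gutkin concluded that a large and stable increase requires NMDA synapses on the inhibitory neurons. We determine how much can be achieved without such synapses. We keep their population equations and cellular constants, allow several inhibitory populations, and replace averaging by exact Floquet stability. The synaptic weights are tuned, within a bounded range, as the oscillation amplitude tends to zero. With three inhibitory populations, an arbitrarily weak sinusoid of any frequency can sustain a locally stable shift of any size up to 75 Hz. With one or two populations, no fixed positive shift survives this limit, whatever the waveform of a given period. For the original circuit and nearly sinusoidal responses at frequencies up to 500 Hz, we find the optimal limiting ratio of shift to amplitude. It exceeds the limit set by the averaged theory by a factor greater than √3.

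## I. INTRODUCTION

If brain rhythms are to control a firing rate code, some mechanism has to turn oscillatory power into a change of the mean rate. The same mechanism has to leave the circuit stable. These demands conflict, since the recurrent excitation that amplifies the change also brings the circuit closer to runaway activity.

Novikov and Gutkin (2018) studied this conflict in an excitatory-inhibitory circuit whose only non-linearity is the NMDA current. With NMDA synapses on the excitatory neurons alone (their Model 1), the stable branch of the averaged system ends in a saddle-node bifurcation. In their example, a rate oscillation of amplitude 10 Hz gave a shift of about 3 Hz. With NMDA synapses on the interneurons as well, shifts reached about 20 Hz, and they concluded that these synapses are critical.

Related modelling work showed that resonant input can maintain an otherwise transient active state (Schmidt et al., 2018; Novikov et al., 2021), and that oscillations can support several levels of activity (Champion et al., 2021). In control theory, exact formulas for the mean shift are known for stable linear systems with a non-linear output and for feedforward cascades (Massas, Margaliot, 2026a,b). There the non-linearity lies outside any feedback loop and cannot cause instability. To our knowledge, the largest stable shift in the non-averaged recurrent circuit has not been determined.

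The averaged theory treats the oscillation amplitude as independent of the mean rate. Near a resonance this fails. A rise in the mean rate changes the NMDA gain, which detunes the resonance and can reduce the oscillation. The result is a negative feedback that needs no NMDA input to interneurons. The principle is familiar from resonantly driven electrostatic actuators (Kyynäräinen et al., 2000; Park, 2011) and optical springs (Corbitt et al., 2007). The damping of network rhythms by NMDA currents is also known (Wang, 1999).

Here we find the limits of this feedback for bounded weights and vanishing oscillation amplitude. It can hold a fixed positive shift if and only if there are at least three inhibitory populations. In Model 1 it improves the attainable shift by an explicit factor.

We proceed in four steps. (1) We define the circuit and reduce its Floquet problem to a finite determinant. (2) We prove the impossibility result for one or two inhibitory populations. (3) We find the optimal ratio of shift to amplitude in Model 1. (4) We construct the circuit with three inhibitory populations.

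## II. THEORY

### A. The circuit model

The circuit has one excitatory and $m$ inhibitory populations. All variables are deviations from the unforced equilibrium, which we call *rest*. The excitatory rate is $r_0+x$ and the excitatory voltage is $V_0+kw$. The vector $\mathbf y\in\mathbb R^m$ describes the inhibitory rates, and $z$ is the rescaled NMDA current:

$$
\begin{aligned}
\dot x&=-\alpha x+u, &\dot{\mathbf y}&=-(\beta+W)\mathbf y+\mathbf j_{ie}x+\mathbf h_i(t),\\
\dot w&=-\nu w+(\nu/\alpha)u,\qquad &\dot z&=-\varepsilon z+\kappa\, n(x,w),
\end{aligned}\tag{1}
$$

where

$$u=Jx-\mathbf j_{ei}^{T}\mathbf y+z+h_e(t),$$

$$n(x,w)=(r_0+x)g(V_0+kw)-r_0g(V_0),\qquad g(V)=[1+e^{-0.062V}/3.57]^{-1}.$$

The weights $J,\mathbf j_{ei},\mathbf j_{ie},W$ have non-negative entries, and the NMDA weight $\kappa$ is positive. For $m=1$ this is Model 1 with rescaled weights. The inhibitory voltage is omitted because it affects no other variable.

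The cellular constants are those of Novikov and Gutkin:

$$1/\varepsilon=200\text{ ms},\quad 1/\nu=7.9\text{ ms},\quad 1/\alpha=6.2\text{ ms},\quad 1/\beta=2.8\text{ ms},$$

$$r_0=24.2\text{ Hz},\quad V_0=-75.06\text{ mV},\quad k=c_{Ve}/c_{re}=0.2634\text{ mV/Hz}.$$

### B. Modelling assumptions

As in the original study, the tonic inputs are adjusted so that rest does not move when the weights change. The inputs $h_e,\mathbf h_i$ are continuous, with zero mean and period $2\pi/\omega$. A *response* is a solution with the same period. Its *shift* is the time average $\Delta=\langle x\rangle$, and its *amplitude* is $A=\max|x-\Delta|$.

Stability always refers to the full system (1). Rest is stable if its characteristic polynomial is Hurwitz, that is, if all roots have negative real parts. A response is stable if its Floquet multipliers lie strictly inside the unit circle.

A *weak-oscillation sequence* is a sequence of circuits and responses, with $m$ and $\omega$ fixed, such that:

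1. the weights are bounded;
2. both rest and the response are stable;
3. $0<\Delta\le75$ Hz and $0<A\to0$.

The bound of 75 Hz keeps the mean excitatory voltage just below the spiking threshold of −55 mV. In this range $g<0.11$, so $g',g'',g'''>0$.

### C. The linearized system and the mean shift

Define

$$D(s)=\det(s+\beta+W),\qquad N(s)=D(s)\,[\,s+\alpha-J+\mathbf j_{ei}^T(s+\beta+W)^{-1}\mathbf j_{ie}\,].$$

Thus $N$ is the characteristic polynomial of the fast $(x,\mathbf y)$ subsystem. The transfer function from $x$ to $w$ is

$$\rho(s)=\frac{1+s/\alpha}{1+s/\nu}=\frac\nu\alpha+\frac{1-\nu/\alpha}{1+s/\nu}.$$

It is the Laplace transform of a probability measure, so $\langle w\rangle=\Delta$ and $|w-\Delta|\le A$. For $\omega>0$,

$$|\rho(i\omega)|\le1,\qquad \operatorname{Re}\rho(i\omega)\ge\nu/\alpha,\qquad -0.13<\arg\rho(i\omega)<0.\tag{2}$$

The last bound holds because the maximal phase lag is $\arcsin\frac{\alpha-\nu}{\alpha+\nu}$.

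Let $f(X)=n(X,X)$, which is strictly convex on our range. Let $K_X(s)=n_x+n_w\rho(s)$, with derivatives taken at $(X,X)$. The Jacobian of (1) at $x=w=X$ has characteristic polynomial

$$\chi_X(s)=(s+\nu)\Phi_X(s),\qquad \Phi_X(s)=(s+\varepsilon)N(s)-\kappa D(s)K_X(s).\tag{3}$$

Any combination of $1$ and $\rho$ with positive coefficients has the form $c(s+\eta)/(s+\nu)$ with $c>0$ and $\nu<\eta<\alpha$. This applies to $K_X$, to $\partial_XK_X$, and to $K_\Delta-K_0$. We denote the zero of $K_X$ by $-\eta_X$ and the zero of $\partial_XK_X|_{X=0}$ by $-\zeta$. Substitution gives $1/\eta_0\approx7.43$ ms and $1/\zeta\approx6.92$ ms.

Integrating (1) over a period gives the exact balance

$$\varepsilon N(0)\Delta=\kappa D(0)\langle n\rangle .\tag{4}$$

Consequently,

$$\Phi_X(0)=\kappa D(0)\,[\langle n\rangle/\Delta-f'(X)].\tag{5}$$

### D. Forced oscillations

The first lemma produces responses to a purely sinusoidal input. When we use it, $A$ denotes the amplitude of the first harmonic, which differs from $\max|x-\Delta|$ by a factor $1+O(A)$.

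**Lemma 1.** *Let $(N,D,\kappa,\Delta,\omega)$ be close to a point at which $D(ij\omega)\ne0$ for $j\neq0$ and $\Phi_\Delta(ij\omega)\ne0$ for $|j|\ge2$. For small $A$ there is a function*

$$x=\Delta+A\cos\omega t+O(\kappa A^2),\tag{6}$$

*smooth in all parameters, with the following property. If (4) holds and $D(0)\neq0$, then $x$ defines a response to $\mathbf h_i=0$ and a sinusoidal $h_e$ of amplitude $O(A)$.*

*Proof.* The harmonics with $|j|\ge2$ must satisfy $x_j=\kappa\,(D/\Phi_\Delta)(ij\omega)\,\tilde n_j$, where $\tilde n$ is $n$ minus its first-order Taylor polynomial at $(\Delta,\Delta)$. The factors $D/\Phi_\Delta$ are uniformly bounded, and $\tilde n$ is analytic and quadratically small. The implicit function theorem in the space of absolutely summable Fourier series gives (6). The equation for $j=0$ is (4), and the equations for $j=\pm1$ define $h_e$. ∎

We will need three coefficients, in which $\rho=\rho(i\omega)$ and the derivatives are taken at $(\Delta,\Delta)$:

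$$
\begin{aligned}
B_1&=n_{xw}(1+\rho)+n_{ww}\rho=\partial_XK_X(i\omega)|_{X=\Delta},\\
B_2&=2n_{xw}\operatorname{Re}\rho+n_{ww}|\rho|^2,\\
B_3&=n_{xww}(\rho^2+2|\rho|^2)+n_{www}\rho|\rho|^2 .
\end{aligned}
$$

A sequence of responses is *nearly sinusoidal* if $x=\Delta+A\cos\omega t+o(A)$ uniformly in time. In this case

$$\langle n\rangle=f(\Delta)+B_2A^2/4+o(A^2).\tag{7}$$

### E. Stability of the periodically forced system

We use Hill's Fourier method and eliminate the non-resonant harmonics. Consider any sequence of responses along which the weights, $\Delta$ and $\omega$ converge and $A\to0$. A star denotes a limit; in particular, $\Phi^*=\lim\Phi_\Delta$ and $\chi^*=\lim\chi_\Delta$. The multipliers converge to $e^{2\pi\lambda/\omega^*}$, where $\lambda$ runs over the roots of $\chi^*$. Hence, if the responses are stable, $\chi^*$ has no root with positive real part.

Put $s_j=s+ij\omega$ and $\mathcal R=\{0\}\cup\{j:\Phi^*(ij\omega^*)=0\}$. Let $C_{jl}(s)$ be the $(j-l)$-th Fourier coefficient of

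$$n_x(x(t),w(t))+n_w(x(t),w(t))\rho(s_l)-K_\Delta(s_l).$$

**Lemma 2.** *Suppose that $\chi^*$ has no root with positive real part. There is $s_*>0$ and, far enough along the sequence, a matrix*

$$H_{jl}(s)=\Phi_\Delta(s_j)\delta_{jl}-\kappa D(s_j)\,[C_{jl}(s)+O(\kappa A^2)],\qquad j,l\in\mathcal R,\tag{8}$$

*analytic for $|s|\le s_*$, with the following properties.*

*(a) If the response is stable and $D$ is Hurwitz, then $\det H(s)>0$ for $0\le s\le s_*$.*

*(b) Suppose that the only imaginary roots of $\chi^*$ are simple roots at $0,\pm i\omega^*$. Then $\det H$ has exactly three zeros in the disc. If their real parts are negative and rest is stable, the response is stable.*

*Proof.* Choose $s_*<\varepsilon$ so that $\Phi^*(s+ij\omega^*)\neq0$ for all $j$ and $0<|s|\le s_*$. Consider a Floquet solution with exponent $s$ in this disc and $x$-component $\sum_j\xi_je^{s_jt}$. Eliminating the other components gives

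$$\Phi_\Delta(s_j)\xi_j=\kappa D(s_j)\sum_lC_{jl}(s)\xi_l .\tag{9}$$

Conversely, a non-zero solution of (9) gives a Floquet solution whenever all $D(s_j)\ne0$.

The operator $C$ has norm $O(A)$ on $\ell^2$, and $(D/\Phi_\Delta)(s_j)$ is uniformly bounded for $j\notin\mathcal R$. A Neumann series eliminates these harmonics and leaves (8). In particular, $\det H(s)\to\prod_{j\in\mathcal R}\Phi^*(s+ij\omega^*)$ uniformly.

For real $s$ we have $H_{-j,-l}=\overline{H_{jl}}$, so the determinant is real. It is positive at $s_*$, and under the assumptions of (a) it cannot vanish on $[0,s_*]$. This proves (a).

In (b), Rouché's theorem counts the zeros. Three multipliers tend to 1 and the others stay inside the unit circle. An exponent near zero is a zero of $\det H$ unless $\xi=0$. If $\xi=0$, the $w$ and $z$ components vanish too. The Floquet solution then solves the linearization at rest, and therefore decays. ∎

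For any waveform, $C_{jl}=O(A)$ and $C_{jj}=O(A^2)$. For nearly sinusoidal responses and $s\to0$, Taylor expansion gives

$$C_{10}=B_1A/2+o(A),\qquad C_{01}=B_2A/2+o(A),\qquad C_{jl}=o(A)\quad(|j-l|\ge2).\tag{10}$$

If moreover $x=\Delta+A\cos\omega t+o(A^2)$, then

$$C_{11}=B_3A^2/4+o(A^2),\qquad C_{1,-1}=B_3A^2/8+o(A^2).\tag{11}$$

## III. ANALYSIS OF SYSTEMS WITH ONE OR TWO INHIBITORY POPULATIONS

In this section we show that two inhibitory populations cannot hold a finite shift with a vanishing oscillation.

### A. Position of the characteristic roots

Let $\tilde N$ be a monic quadratic, $\kappa>0$ and $b\ge\beta$. Suppose that the quartic

$$\tilde\chi_X(s)=(s+\nu)\,[(s+\varepsilon)\tilde N(s)-\kappa(s+b)K_X(s)]$$

has roots $\pm i\Omega\ne0$ and no root with positive real part. It is negative at $-\varepsilon$ and at $-\nu$. Hence

$$\tilde\chi_X=(s^2+\Omega^2)(s+d_0)(s+d),\qquad 0\le d_0<\varepsilon,\quad d>\nu.$$

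Dividing its values at these two points gives

$$\frac{d-\nu}{d-\varepsilon}=\frac{(\varepsilon-d_0)(\varepsilon^2+\Omega^2)}{(\nu-d_0)(\nu^2+\Omega^2)}\cdot\frac{b-\nu}{b-\varepsilon}\cdot\frac{\eta_X-\nu}{\eta_X-\varepsilon}.\tag{12}$$

The first two factors are less than one, so $\nu<d<\eta_X$.

### B. Vanishing of the shift

**Theorem 1.** *If $m\le2$, then $\Delta\to0$ along every weak-oscillation sequence, whatever the waveforms.*

*Proof.* We may add a disconnected population, so let $m=2$. Suppose that along a subsequence the weights converge and $\Delta\to\Delta^*>0$. By convexity, $M=f'(\Delta^*)-f(\Delta^*)/\Delta^*>0$.

Since $\Phi_0(0)>0$, equation (5) gives $D(0)>0$. A non-negative $2\times2$ matrix has real eigenvalues, the larger of which is non-negative. Therefore $D=(s+b_1)(s+b)$ with $b\ge\beta$ and $b_1>0$, and Lemma 2(a) applies.

By (5), $\Phi_\Delta(0)=-\kappa D(0)(M+o(1))$. As $\Phi^*(0)\ge0$, we get $\kappa b_1\to0$, and then $N^*(0)=0$ by (4).

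In row 0 of $H(0)$, the diagonal entry is $-\kappa D(0)(M+o(1))$ and the others are $o(\kappa D(0))$. The remaining rows have entries $\Phi_\Delta(ij\omega)\delta_{jl}+o(\kappa)$. If all their ratios $|\Phi_\Delta(ij\omega)|/\kappa$ stayed away from zero, $\det H(0)$ would be negative. So, along a further subsequence,

$$\Phi_\Delta(i\Omega)=o(\kappa)\quad\text{for some }\Omega=j\omega>0.\tag{13}$$

Write $K_{\Delta^*}-K_0=c(s+\zeta')/(s+\nu)$, with $c>0$ and $\zeta'>\nu$. There are three cases.

*Case 1: $\kappa\to0$ and $b_1^*>0$.* Here $N^*=s(s^2+\Omega^2)$. For fixed $\sigma>0$, equations (8) and (13) give

$$\kappa^{-3}\det H(\kappa\sigma)\to[\varepsilon\Omega^2\sigma-D^*(0)M]\,\sigma^2\,|\Phi^{*\prime}(i\Omega)|^2 .$$

This is negative for small $\sigma$, contradicting Lemma 2(a).

*Case 2: $\kappa\to0$ and $b_1\to0$.* Again $N^*=s(s^2+\Omega^2)$. By (13) and the identity $\Phi_0=\Phi_\Delta+\kappa D(K_\Delta-K_0)$, the function $\Phi_0$ has a root

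$$i\Omega+\frac{\kappa c}{2\Omega^2}\left[i\Omega\,\frac{i\Omega+b}{i\Omega+\varepsilon}\cdot\frac{i\Omega+\zeta'}{i\Omega+\nu}+o(1)\right].$$

Each fraction in the bracket has argument in $(-\pi/2,0)$. The bracket therefore has positive real part, and rest is unstable.

*Case 3: $\kappa^*>0$ and $b_1\to0$.* The limits of $\chi_\Delta$ and $\chi_0$ are $s$ times quartics of the form considered in Sec. III A. The quartic for rest is

$$(s^2+\Omega^2)(s+d_0)(s+d)+c'(s+b)(s+\zeta')=s^4+a_3s^3+a_2s^2+a_1s+a_0,$$

where $c'>0$, $d_0<\zeta'$ and $d<b$. Put $q=(b+\zeta')/(d_0+d)>1$. Then

$$a_1a_2a_3-a_1^2-a_0a_3^2=a_3^2c'\,[\,qd_0d-b\zeta'-(q-1)(\Omega^2+c'q)\,].$$

This is negative, because $d_0d/(d_0+d)<b\zeta'/(b+\zeta')$. By the Routh–Hurwitz criterion the quartic has a root with positive real part, so rest is again unstable. ∎

## IV. ANALYSIS OF THE SYSTEM WITH ONE INHIBITORY POPULATION (MODEL 1)

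We now find how fast the shift must vanish in the original circuit, where $D=s+b$ with $b=\beta+W$. In this section $f''$, $B_1$ and $B_2$ are evaluated at rest. Let $d$ solve (12) with $d_0=0$ and $X=0$, and define

$$G_0=\sqrt{\frac{B_2}{2f''}},\qquad \Theta(b,\Omega)=\frac{(1+i\Omega/b)(1+i\Omega/\zeta)}{1+i\Omega/d},\qquad \phi=\arg\Theta(\beta,\omega).$$

Appendix A shows that

$$\operatorname{Re}\Theta>0.91,\qquad |\arg\Theta(b,\omega)|\le\phi,\qquad 0<\phi<\arctan(\omega/\beta).\tag{14}$$

**Theorem 2.** *Let $m=1$.*

*(a) Every nearly sinusoidal weak-oscillation sequence satisfies*

$$\limsup\frac\Delta A\le G_0\sqrt{2+\sec\phi}.\tag{15}$$

*(b) If $\omega/2\pi\le500$ Hz, equality is attained by a sequence with sinusoidal $h_e$ and $\mathbf h_i=0$. Each of its responses is joined to rest by a continuous family of stable responses of the same circuit, obtained by varying the input amplitude and frequency.*

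To leading order, the averaged stability condition (Eq. 43 of Novikov and Gutkin) is $\Phi_\Delta(0)>0$. By (16) below, it allows only $\Delta/A\le G_0$. At 20 Hz, $G_0\approx0.66$, whereas (15) gives 1.16. The improvement factor is 1.74 at 20 Hz and 2.34 at 200 Hz.

### A. Upper bound

Suppose that (15) fails. Pass to a subsequence along which the weights converge and $\Delta/A$ tends to a larger, possibly infinite, limit. Then $A=O(\Delta)$, and $\Delta\to0$ by Theorem 1. With $E=G_0^2A^2$, equations (5) and (7) give

$$\Phi_\Delta(0)=\tfrac12\kappa bf''\,[E/\Delta-\Delta+o(\Delta)].\tag{16}$$

The entry $H_{00}(0)$ has the same expansion and is negative. By Lemma 2(a), $\mathcal R\ne\{0\}$. Thus $\chi^*=s(s^2+\Omega^2)(s+d)$ for some $\Omega=j\omega>0$. We have $\kappa^*>0$, since otherwise $\chi^*$ would vanish at both $-\varepsilon$ and $-\nu$. Hence $d$ is given by (12).

Put $\mu=\kappa^*b^*f''/[2\Phi^{*\prime}(0)]>0$ and $\Theta=\Theta(b^*,\Omega)$. Direct substitution shows that

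$$-\kappa^*(i\Omega+b^*)\,\partial_XK_X(i\Omega)|_{X=0}=\mu\,\Theta\,\Phi^{*\prime}(i\Omega).$$

Let $\lambda$ be the eigenvalue at rest near $i\Omega$, and set $\Lambda=(i\Omega-\lambda)/\mu+\Theta\Delta$. Stability of rest gives

$$\operatorname{Re}\Lambda>\Delta\operatorname{Re}\Theta,\tag{17}$$

and so $\Phi_\Delta(i\Omega)=\mu\,\Phi^{*\prime}(i\Omega)\,\Lambda\,(1+o(1))$.

Set $s=\mu\sigma$ and divide each row $l$ of $H$ by $\mu\Phi^{*\prime}(il\omega)$. This preserves the sign of the determinant. For $j=1$, equations (10) and (16) give its leading part as

$$(\sigma-\Delta+E/\Delta)(\sigma+\Lambda)(\sigma+\bar\Lambda)+E\,[\Theta(\sigma+\bar\Lambda)+\bar\Theta(\sigma+\Lambda)].\tag{18}$$

At $\sigma=0$ the error is $o(\Delta|\Lambda|^2)$. For $j\ge2$ all off-diagonal entries are $o(A)$, so the last term is absent and $\det H(0)<0$. Hence $j=1$, and Lemma 2(a) gives

$$\Delta-E/\Delta\le2E\operatorname{Re}(\Theta/\Lambda)+o(\Delta).$$

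By (17), $1/\Lambda$ lies in the disc whose centre and radius both equal $1/(2\Delta\operatorname{Re}\Theta)$. Therefore

$$2\operatorname{Re}\frac\Theta\Lambda\le\frac{\operatorname{Re}\Theta+|\Theta|}{\Delta\operatorname{Re}\Theta}\le\frac{1+\sec\phi}{\Delta}.$$

It follows that $\Delta^2(1+o(1))\le(2+\sec\phi)E$, a contradiction. This proves (a).

### B. Selection of the weights

Take $W=0$ and $\Theta=\Theta(\beta,\omega)$. By (3), a monic quartic equals $\chi_0$ for some monic quadratic $N$ exactly when it agrees with the polynomial $-\kappa(s+\beta)(s+\nu)K_0(s)$ at $-\varepsilon$ and $-\nu$. If three roots are prescribed, these are two linear equations for $\kappa$ and the fourth root $-d$. For the roots $0,\pm i\omega$, they have a unique solution, with $d$ given by (12) and $\kappa>0$. This solution defines $\mu$.

Fix $\Lambda_0$ with $\Gamma_0=\operatorname{Re}\Lambda_0>0$. For small $\delta>0$, prescribe the roots $-\mu\delta$ and $i\omega-\mu\delta\Lambda_0$, together with the conjugate of the latter. Rest is then stable. Since $N=(s+\beta)(s+\alpha-J)+j_{ei}j_{ie}$, as $\delta\to0$ we have

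$$J\to\alpha+\beta+\varepsilon+\nu-d>0,\qquad j_{ei}j_{ie}\to\frac{\beta(\beta^2+\omega^2)(\beta-d)}{(\beta-\varepsilon)(\beta-\nu)}>0 .$$

So these roots are realized by bounded weights of the required signs.

### C. A stable path from rest

Write $S=\sec\phi$ and $p=\operatorname{Re}\Theta$, and fix $X_1$ with $\frac12<X_1<\frac{S+2}{S+3}$. Take $\Delta=\delta X$ with $0\le X\le X_1$, and a forcing frequency $\omega+O(\delta)$. For the function of Lemma 1, the balance (4) becomes

$$\langle n\rangle-f(\Delta)=\tfrac12f''\delta^2X(1-X)(1+o(1)).$$

The left side is $A^2$ times a smooth function close to $B_2/4$. Hence there is a unique small solution $A\ge0$. It is continuous in $X$ and in the frequency, and $E=\delta^2X(1-X)(1+o(1))$.

Now $\Lambda/\delta\to\Gamma+iv$, where $\Gamma=\Gamma_0+pX$ and $v$ can be set freely through the frequency. Rescale $\sigma$ by $\delta$. As in (18), the normalized determinant converges locally uniformly to

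$$(\sigma+1-2X)[(\sigma+\Gamma)^2+v^2]+2pX(1-X)(\sigma+\Gamma+v\tan\phi).\tag{19}$$

Write this cubic as $\sigma^3+a_2\sigma^2+a_1\sigma+a_0$. Since $a_2=2\Gamma+1-2X>0$, it is Hurwitz when $a_1a_2>a_0>0$. We construct a continuous $v(X)$ with this property.

For $\Gamma_0=0$ and $v=v_0(X)=pX\tan(\phi/2)$,

$$a_0=\frac{2Sp^2X^2}{S+1}[S+2-(S+3)X],\qquad a_1=pX\left[4-\Big(6-\frac{2pS}{S+1}\Big)X\right].$$

Both are positive on $[\frac12,X_1]$ if $p>(S+1)/(S+2)$. Up to 500 Hz, (14) gives $S<9$ and $p>10/11$, so this holds. Fix $\Gamma_0>0$ small enough to preserve both signs.

The expression $a_1a_2-a_0$ is quadratic in $v$, with leading coefficient $2\Gamma\ge2\Gamma_0$. Choose $v_1>\max v_0$ at which it is positive for all $X\in[0,X_1]$.

For $X\le\frac12$ we have $a_0>0$ for all $v>0$, and we put $v_+=\infty$. For $X>\frac12$, the coefficient $a_0$ is concave in $v$. Its larger root $v_+(X)$ exceeds $v_0$ and tends to infinity as $X\downarrow\frac12$. At this root $a_1>0$, because $a_1$ increases with $v^2$. Thus $a_1a_2>a_0\ge0$ along the continuous curve $v=\min(v_1,v_+)$. Lowering the curve by a small constant makes both inequalities strict.

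By Lemma 2(b), Rouché's theorem and compactness of the curve, all responses along it are stable for small $\delta$. Choose $\operatorname{Im}\Lambda_0$ so that the frequency at $X_1$ is exactly $\omega$. There, $\Delta/A\to G_0\sqrt{X_1/(1-X_1)}$. Letting $X_1\uparrow\frac{S+2}{S+3}$ and taking a diagonal sequence proves (b). ∎

In these circuits, the fast subsystem with the NMDA current frozen is weakly unstable. The NMDA current supplies the damping, an effect that time scale separation omits.

## V. ANALYSIS OF THE SYSTEM WITH THREE INHIBITORY POPULATIONS

In Cases 2 and 3 of Theorem 1, the obstruction is that raising the rate damps the oscillatory mode. A sharp resonance at the elevated rate then makes rest unstable. A third inhibitory population lets us reverse this dependence.

**Theorem 3.** *Let $m\ge3$, $\omega>0$ and $0<\Delta\le75$ Hz. There is a weak-oscillation sequence whose shifts all equal $\Delta$. Along it, $\kappa$ is constant, $\mathbf h_i=0$, and $h_e$ is a sinusoid whose amplitude tends to zero. The fast subsystem is also stable, and no population falls below its resting rate.*

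It suffices to treat $m=3$, since further populations can be left disconnected. We evaluate $f''$, $f'''$ and $B_1,B_2,B_3$ at $\Delta$, and put $M=f'(\Delta)-f(\Delta)/\Delta$. Limits below are taken as $(A,\kappa)\to(0,0)$, with no relation between the two.

### A. Selection of the characteristic polynomials

Let

$$N^*=s(s^2+\omega^2)(s+L/2),\qquad D=(s-\theta\delta)(s-\theta)(s+L),$$

where $\delta>0$ will tend to zero. Then $\Phi^*=(s+\varepsilon)N^*$ and

$$P=\frac{D^*(i\omega)}{\Phi^{*\prime}(i\omega)}=\frac{1+i\theta/\omega}{\varepsilon+i\omega}\cdot\frac{L+i\omega}{L+2i\omega}.$$

The first factor has argument $\arctan(\theta/\omega)+\arctan(\varepsilon/\omega)-\pi/2$. We can therefore fix a real $\theta\ne0$ such that, for all large $L$,

$$0.14<\arg P+\pi/2<0.16.\tag{20}$$

The value of $L$ is fixed in Sec. V B and depends only on $\theta$ and $\omega$. Define

$$U=-PB_1,\qquad \gamma=\frac{B_3}{8B_1},\qquad c_0=\frac{f'''}{8|B_1|},\qquad Z=2c_0e^{-0.3i}.$$

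By (2) and (20), $|\gamma|\le c_0$ and $\operatorname{Re}(UZ)>0$. Hence

$$Q(\sigma)=\sigma^2+2\operatorname{Re}(UZ)\,\sigma+|U|^2(|Z|^2-|\gamma|^2)$$

is Hurwitz. Appendix B proves that

$$\tfrac12B_2\operatorname{Re}(Z-\gamma)>M(|Z|^2-|\gamma|^2).\tag{21}$$

We can therefore fix $\delta_0>0$ so small that the cubic

$$(\sigma-\delta_0M)Q(\sigma)+\tfrac12\delta_0B_2\,[\sigma\operatorname{Re}U+|U|^2\operatorname{Re}(Z-\gamma)]\tag{22}$$

is Hurwitz. Indeed, two of its roots are close to those of $Q$, and its constant term is positive by (21).

Define $\delta$ by $D(0)=\theta^2L\delta=\delta_0A^2\Phi^{*\prime}(0)$. Let $N-N^*$ be a real polynomial of degree at most two. It is determined by $N(i\omega)$ and $N(0)$. We choose $N(i\omega)$ so that

$$\Phi_\Delta(i\omega)=\kappa A^2D(i\omega)\,(B_3/4-B_1Z).\tag{23}$$

We choose $N(0)$ so that the function of Lemma 1 satisfies (4). This is a fixed-point equation for a continuous map of the interval $[0,\,2\kappa D(0)f(\Delta)/(\varepsilon\Delta)]$ into itself, so it has a solution. We obtain

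$$N-N^*=O(\kappa),\qquad 0<N(0)=O(\kappa\delta).$$

### B. Realization by synaptic weights

Expand

$$\frac ND=s+\alpha-J+\sum_{l=1}^3\frac{b_lq_l}{s+b_l},\qquad (b_1,b_2,b_3)=(-\theta\delta,-\theta,L).$$

Computing the residues, and using $N(0)=o(\delta)$ for the first one, gives

$$q_1\to\frac{\omega^2}{2\theta},\qquad q_2\to-\frac{(\theta^2+\omega^2)(L+2\theta)}{2\theta(L+\theta)},\qquad q_3\to\frac{L^2+\omega^2}{2(L+\theta)}.$$

Also $J\to\alpha-\theta+L/2$. Take an orthonormal basis $\mathbf e_1,\mathbf e_2,\mathbf e_3$ with $\mathbf e_3=(1,1,1)/\sqrt3$. The vector $\mathbf y_1=\mathbf e_3+(\mathbf e_1+\mathbf e_2)/4$ has positive entries. Set

$$\beta+W=\sum_lb_l\mathbf e_l\mathbf e_l^T,\qquad \mathbf j_{ie}=(\beta+W)\mathbf y_1,\qquad \mathbf j_{ei}=4q_1\mathbf e_1+4q_2\mathbf e_2+q_3\mathbf e_3 .$$

These weights produce $N$ and $D$, and they converge. In their limits, the terms along $\mathbf e_3$ grow linearly in $L$ and the other terms stay bounded. We fix $L$ so large that all limiting weights are positive.

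Lemma 1 now gives a response with shift $\Delta$ to a sinusoid of amplitude $O(A)$. Since $\mathbf y=\Delta\mathbf y_1+O(A)$, all rates stay above their resting values.

### C. Stability of the unforced and the forced systems

Three roots of $\chi_0$ tend to $-\varepsilon$, $-\nu$ and $-L/2$. The root near zero is real. It is negative because $\Phi_0(0)>0$ by (5) and $\Phi^{*\prime}(0)>0$. By (23), the root near $i\omega$ is

$$i\omega-\kappa P\,[K_\Delta(i\omega)-K_0(i\omega)]+o(\kappa).$$

Its real part is negative by (2) and (20). Thus rest is stable. The same argument with $K_0$ omitted shows that $N$ is Hurwitz.

For the response, put $s=\kappa A^2\sigma$ with $\sigma$ bounded, so that $D(s)=D(0)(1+o(1))$. The remainder in (6) is $o(A^2)$, so both (10) and (11) apply. Divide row $j$ of $H$ by $\kappa A^2\Phi^{*\prime}(ij\omega)$. Then divide row 0 by $2A$ and multiply column 0 by $2A$. By (5), (8) and (23), the result converges locally uniformly to

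$$\begin{pmatrix}\sigma-\delta_0M&-\delta_0B_2/4&-\delta_0B_2/4\\ U&\sigma+UZ&U\gamma\\ \bar U&\bar U\bar\gamma&\sigma+\bar U\bar Z\end{pmatrix},$$

with indices ordered $0,1,-1$. Its determinant is the Hurwitz cubic (22). Rouché's theorem and Lemma 2(b) show that the response is stable.

These conclusions hold eventually along every sequence $(A,\kappa)\to(0,0)$, and hence for all sufficiently small positive $A$ and $\kappa$. Fixing such a $\kappa$ and letting $A\to0$ proves Theorem 3. ∎

Without the input, this circuit has no stable equilibrium with $0<x\le75$ Hz. At such an equilibrium, (5) and convexity would give $\Phi_x(0)<0$.

When $\theta>0$, the inhibitory subnetwork is unstable in isolation and is stabilized by its loop through the excitatory population. A fourth population removes this feature. Take

$$D=(s+\delta)(s+\varepsilon)(s+\theta)(s+L),\qquad N^*=s(s^2+\omega^2)(s+\theta')(s+L/2),$$

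with $\theta,\theta'>0$, $\theta\neq\varepsilon$ and $\arg\frac{i\omega+\theta}{i\omega+\theta'}=0.15$. Then $D$ is Hurwitz, (20) holds for large $L$, and the same proof applies.

## VI. CONCLUSION

We asked how large an oscillation-induced shift can be when interneurons receive no NMDA input. For bounded, tuned weights and a fixed period, a vanishing oscillation can stably sustain a given shift $0<\Delta\le75$ Hz exactly when there are at least three inhibitory populations. The restriction found by Novikov and Gutkin is therefore a property of small inhibitory circuits, and does not follow from the placement of the NMDA receptors alone. In their own Model 1 a restriction remains, but the averaged theory understates the optimal limiting shift by the factor $\sqrt{2+\sec\phi}$, for nearly sinusoidal responses at frequencies up to 500 Hz.

The constructions are finely tuned, and their stability margins shrink with the amplitude. Some tuning is unavoidable. By (4) and (5), a fixed shift at vanishing amplitude forces $\kappa D(0)\to0$ and $N(0)\to0$, so the circuit approaches a neural integrator (Seung, 1996).

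The stability we prove is local. Theorem 3 concerns the maintenance of an elevated rate, as in working memory after a cue, and does not say that the weak sinusoid alone brings the circuit there from rest. The basins of attraction, the effect of noise and the optimal ratio for $m=2$ remain open.

## APPENDIX A: THE PHASE OF THE RESONANT FEEDBACK

We prove (14). Since $\nu<d<\eta_0<\zeta<\beta\le b$,

$$1-\operatorname{Re}\Theta=\frac{\Omega^2}{d^2+\Omega^2}\Big(1-\frac db\Big)\Big(1-\frac d\zeta\Big)<\Big(1-\frac\nu b\Big)\Big(1-\frac\nu\zeta\Big).$$

For $b=\beta$ the right side is below 0.081, which gives $\operatorname{Re}\Theta>0.91$. The first inequality in (14) is to be read at this value of $b$, the only one for which its numerical form is used. For general $b$ the same estimate gives $\operatorname{Re}\Theta>0.87$, and Sec. IV A needs only positivity.

Next,

$$\arg\Theta(b,\omega)=\arctan(\omega/b)+\arctan(\omega/\zeta)-\arctan(\omega/d)<\arctan(\omega/b).$$

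Differentiating (12) gives

$$0<\frac{\partial d}{\partial b}<\frac{(d-\varepsilon)^2}{(b-\varepsilon)^2}<\frac{d^2+\omega^2}{b^2+\omega^2},$$

so $\arg\Theta$ decreases with $b$.

Put $\psi=\arctan(\omega/\nu)-\arctan(\omega/\zeta)>0$. Then $\arg\Theta>\arctan(\omega/b)-\psi$. We have $\tan\psi\le\min(0.07,\ \omega\cdot1\text{ ms})$, and hence $\tan2\psi<\omega/\beta$. Thus $\phi>\psi$, while $\arg\Theta>-\psi$ for every $b$. This proves the remaining inequalities.

## APPENDIX B: THE CURVATURE INEQUALITY

We prove (21). Let $a=|\gamma|/c_0\le1$. Since $\cos0.3>0.95$ and

$$1.9-a-0.3(4-a^2)=(1-a)(0.7-0.3a)\ge0,$$

we have $\operatorname{Re}(Z-\gamma)\ge0.3(|Z|^2-|\gamma|^2)/c_0$. It suffices to show that

$$1.2\,B_2|B_1|/f'''>M.\tag{B1}$$

Put $r=r_0+\Delta$ and $\ell=kg''/g'=0.062k(1-2g)$, where $0.062k<0.0164\text{ Hz}^{-1}$. Then $n_{ww}/n_{xw}=r\ell<1.7$ and $f''=2n_{xw}+n_{ww}$. With $\nu/\alpha>0.784$, the bounds (2) give

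$$B_2\ge0.70f'',\qquad |B_1|\ge0.84f''.$$

Since $f'''>0$, we also have $M=\Delta^{-1}\int_0^\Delta Xf''(X)\,dX\le\Delta f''(\Delta)/2$. So (B1) follows if $\Delta f'''/f''<1.4$.

The logistic function satisfies $g'g'''\le g''^2$. Therefore

$$\frac{\Delta f'''}{f''}\le\Delta\ell\,\frac{3+r\ell}{2+r\ell}\le\Delta\ell\,\frac{3+\Delta\ell}{2+\Delta\ell}.$$

For $\Delta\le60$ Hz we have $\Delta\ell<1$. For $60\le\Delta\le75$ Hz we have $g>0.08$, so $\Delta\ell<1.04$. The last expression increases with $\Delta\ell$ and is below 1.39 at $\Delta\ell=1.04$. This proves (21).
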